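# SHARP ERROR BOUNDS AT ALMOST EVERY SOLUTION FOR A NEWTON-TYPE METHOD FROM SIMPSON'S FORMULA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Simpson-based method of Darvishi and Barati has order four for smooth systems. Argyros and George proved its local convergence when only the first derivative is Lipschitz. Their estimate shows that the quotients $q_n=\|x_{n+1}-a\|/\|x_n-a\|^2$ are bounded, where $a$ is the solution. We determine how far this can be improved for almost every right-hand side. For systems in $\mathbb R^d$ with a nonsingular Lipschitz Jacobian, $\sum q_n^p<\infty$ at almost every solution and for all nearby initial points, provided that $p\ge2$ and $p>d$. For any other $p>0$ this fails, for suitable initial points, at almost every solution of some $C^2$ system. For $d\ne2$, a positive sequence is the asymptotic form of $q_n$ at a non-null set of solutions of some such system exactly when it belongs to $\ell^{\max\{2,d\}}$. For a nearby initial point fixed in advance, $p=2$ works in every finite dimension. On the Hilbert space $\ell^2$ we give an operator for which the quadratic bound is sharp at every solution.

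*Mathematics Subject Classification:* 65H10, 65J15, 65D32, 42B25.

*Keywords:* local convergence, quadrature formulae, Lipschitz derivative, lower bounds, maximal function.

## 1. Introduction

Let $F$ be a Fréchet-differentiable operator on an open subset $D$ of a Banach space. We consider the approximation of a solution $a$ of the equation

$$F(x)=b. \tag{1.1}$$

The right-hand side will vary, so we regard $a$ as a parameter and put $b=F(a)$. The method under study is given, for $n=0,1,2,\dots$, by

$$\begin{aligned}
y_n&=x_n-F'(x_n)^{-1}(F(x_n)-b),\\
z_n&=y_n-F'(x_n)^{-1}(F(y_n)-b),\\
x_{n+1}&=x_n-\Big[\tfrac16F'(x_n)+\tfrac23F'\Big(\frac{x_n+z_n}2\Big)+\tfrac16F'(z_n)\Big]^{-1}(F(x_n)-b).
\end{aligned}\tag{1.2}$$

It is due to Darvishi and Barati [4] and has order four for smooth systems; see also [2]. For the related Newton–Simpson method, order three was obtained in [7] under conditions on the first two derivatives.

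Argyros and George [1, Theorem 3.1] gave a convergence ball for method (1.2) under Lipschitz and boundedness conditions on $F'$ alone. (It is their method (1.3). Its last node is misprinted there as $x_n$, but their proof uses $z_n$.) Their error bound is quadratic, that is, it bounds the quotients

$$q_n=\frac{\|x_{n+1}-a\|}{\|x_n-a\|^2}\qquad(q_n=0\text{ if }x_n=a).$$

To motivate our question, consider the function $x^3\ln x^2+x^5-x^4$ used in [1]. It is analytic away from the origin, so method (1.2) still has order at least four at each nonsingular solution. Likewise, the effect of an isolated singularity placed at the solution disappears when $b$ is perturbed. Worst-case examples at a single solution, such as those for Newton's method in [11], therefore do not tell us what happens for a typical right-hand side. Some improvement is always available there: in finite dimensions, Rademacher's theorem and Lemma 2.1 below give $q_n\to0$ at almost every solution. We ask how large the improvement is.

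The answer depends on the dimension $d$. The estimate $\sum q_n^p<\infty$ is guaranteed at almost every solution, for all nearby initial points, if and only if

$$p\ge2\quad\text{and}\quad p>d.$$

Moreover, every positive sequence in $\ell^{\max\{2,d\}}$ occurs as the asymptotic form of $q_n$, for suitable initial points, at almost every solution of one $C^2$ system. For $d\ne2$ no other sequence does.

The closest earlier results known to us concern affine approximation of Lipschitz functions. Dorronsoro [5] and Jones [9] showed that the approximation errors are square summable over the scales, in integral norms and, on the line, in the uniform norm; see also [10]. An example of Jones and Fang [6] shows that the uniform version fails in higher dimensions. Our upper bounds adapt these ideas, and our use of bumps on many scales is in the spirit of that example. The additional difficulty is that the method chooses its own nodes. A lower bound requires a single sequence of iterates that meets a bump at every step, and requires this for almost every $b$.

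Section 2 contains the upper bounds and Section 3 the lower bounds. Section 4 gives two explicit examples, one of them in infinite dimensions.

## 2. Local convergence analysis

We first introduce some notation and auxiliary functions. The space $\mathbb R^d$ has the Euclidean norm. Open and closed balls are written $U(a,r)$ and $\overline U(a,r)$, and $C,c$ denote positive constants that may change from line to line. Our standing hypothesis is:

**(H)** $D\subseteq\mathbb R^d$ is open, $F:D\to\mathbb R^d$ has a locally Lipschitz derivative, and $F'(x)$ is invertible for each $x\in D$.

Such an $F$ is locally bi-Lipschitz, so null sets of solutions correspond to null sets of right-hand sides.

Let $T_a$ be the map $x_n\mapsto x_{n+1}$ of method (1.2) with $b=F(a)$. An *orbit for $a$* is a sequence $(x_n)_{n\ge N}$, numbered from some $N$ on, such that $x_{n+1}=T_a(x_n)$ and $x_n\to a$. We write $h_n=x_n-a$. A positive sequence $(c_n)$ is *attained at $a$* if some orbit for $a$ satisfies $q_n/c_n\to1$.

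For a $C^1$ map $G$, define the quadrature error

$$E_G(a,h)=\big[\tfrac16G'(a+h)+\tfrac23G'(a+\tfrac h2)+\tfrac16G'(a)\big]h-\big(G(a+h)-G(a)\big).$$

It is linear in $G$ and vanishes for polynomials of degree at most two. Let $\operatorname{osc}(g;S)$ be the diameter of $g(S)$. Since $E_G$ compares two averages of $G'$ over a segment,

$$\|E_G(a,h)\|\le\|h\|\operatorname{osc}(G';[a,a+h]). \tag{2.1}$$

For $G\in C^3$, subtracting a Taylor polynomial gives

$$\|E_G(a,h)\|\le\|h\|^3\sup\|G'''\|. \tag{2.2}$$

**Lemma 2.1.** *Let $x=a+h$ and $t=\|h\|$. Suppose that $F'(a)^{-1}F'$ is $L$-Lipschitz on $\overline U(a,t)\subseteq D$ and that $Lt\le\frac14$. Then the points $y$, $z$ and $T_a(x)$ of method (1.2) are well defined, and*

$$\|z-a\|\le L^2t^3,\qquad\|T_a(x)-a\|\le2Lt^2, \tag{2.3}$$

$$\|T_a(x)-a-F'(a)^{-1}E_F(a,h)\|\le2L^2t^3. \tag{2.4}$$

*Proof.* We may assume that $F'(a)=I$. Each substep has the form $v_+=v-B^{-1}(F(v)-F(a))$, so

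$$v_+-a=B^{-1}\Big[B-\int_0^1F'(a+\theta(v-a))\,d\theta\Big](v-a). \tag{2.5}$$

The Banach lemma gives $\|F'(x)^{-1}\|\le\frac43$. Hence

$$s:=\|y-a\|\le\tfrac23Lt^2\le\tfrac t6,\qquad\|z-a\|\le\tfrac43L\big(t+\tfrac s2\big)s\le L^2t^3.$$

The operator $S$ in brackets in (1.2) satisfies $\|S-I\|\le Lt$. Thus $\|S^{-1}\|\le\frac43$ and $\|S^{-1}-I\|\le\frac43Lt$. Replacing $z$ by $a$ in $S$, we get from (2.5)

$$T_a(x)-a=S^{-1}(E_F(a,h)+R),\qquad\|R\|\le\tfrac L2\|z-a\|t\le\tfrac18L^2t^3.$$

Since $\|E_F(a,h)\|\le Lt^2$ by (2.1), the remaining estimates follow. $\square$

Assume (H) and fix a ball $V$ whose closure lies in $D$. Multiplying $F$ by a smooth cutoff, we obtain a compactly supported map $G$ with Lipschitz derivative that equals $F$ near $\overline V$. Let $G_\tau$ be its convolution with the Gaussian whose Fourier transform is $e^{-\tau^2\|\xi\|^2}$. Define

$$\tau_j=2^{-2^j},\qquad H_j=G_{\tau_{j+2}}-G_{\tau_{j-1}},\qquad u_j(x)=\|H_j''(x)\|\quad(j\ge1).$$

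The Fourier multipliers defining the $H_j$ take values in $[0,1]$, and their sum is at most $3$. The boundedness of $G''$ and Plancherel's theorem give

$$u_j\le C,\qquad\sum_j\int u_j^2<\infty. \tag{2.6}$$

We say that $h$ has *index* $j$ if $\tau_{j+1}<\|h\|\le\tau_j$. For such an $h$, write

$$G=G_{\tau_{j-1}}+H_j+(G-G_{\tau_{j+2}}).$$

We have $\|G_\tau'''\|\le C/\tau$ and $\|G'-G_\tau'\|\le C\tau$. By (2.2) and (2.1), the first and last terms contribute at most $C\tau_{j-1}\|h\|^2$ to $E_G$. Therefore (2.4) yields, uniformly for $a\in V$ and small $h$ of index $j$,

$$\frac{\|T_a(a+h)-a\|}{\|h\|^2}\le C\Big(\frac{\operatorname{osc}(H_j';[a,a+h])}{\|h\|}+\tau_{j-1}\Big). \tag{2.7}$$

Once $h_n$ is small, (2.3) gives

$$\|h_{n+1}\|\le\tfrac12\|h_n\|,\qquad\|h_{n+2}\|\le\tfrac14\|h_n\|^2. \tag{2.8}$$

From then on, each index occurs at most twice along the orbit.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator. It is bounded on $L^r$ for $r>1$, and $|\{\mathcal Mf>\alpha\}|\le C\|f\|_1/\alpha$ [12, Chapter I].

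**Lemma 2.2.** *Let $\beta_j(a)=\sup_{t>0}t^{-1}\operatorname{osc}(H_j';U(a,t))$. Then, with constants independent of $j$ and $a$,*

$$\beta_j^s\le C\mathcal M(u_j^s)\quad\text{if }s>d,\qquad\quad\beta_j^d\le C\mathcal M(u_j^2)\quad\text{if }d\ge3.$$

*Proof.* Put $U=U(a,t)$. By [8, Lemma 7.16], the value of $H_j'$ at $x\in U$ differs from its mean over $U$ by at most

$$C\int_Uu_j(y)\|x-y\|^{1-d}\,dy.$$

Hölder's inequality gives the first assertion. If $d\ge3$, split the integral at $\|x-y\|=\rho$. Use $u_j\le C$ inside and the Cauchy–Schwarz inequality outside. This gives the bound $C(\rho+\rho^{1-d/2}\|u_j\|_{L^2(U)})$. The choice $\rho^d=\int_Uu_j^2$ yields $\operatorname{osc}(H_j';U)^d\le C\int_Uu_j^2$, which proves the second assertion. $\square$

With this notation we can prove the upper bounds.

**Theorem 2.3.** *Suppose that (H) holds, $p\ge2$ and $p>d$. Then, for almost every $a\in D$, every orbit for $a$ satisfies $\sum q_n^p<\infty$.*

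*Proof.* Choose $s\in(d,p)$. Lemma 2.2, the maximal theorem and (2.6) give

$$\int\sum_j\beta_j^p\le C\sum_j\int\mathcal M(u_j^s)^{p/s}\le C\sum_j\int u_j^p\le C\sum_j\int u_j^2<\infty.$$

Hence $\sum_j\beta_j(a)^p<\infty$ for almost every $a\in V$. At each such point, (2.7) and (2.8) prove the assertion for all orbits. Countably many balls $V$ cover $D$. $\square$

We shall see that $p=d$ cannot be allowed. For $d\ge3$ it can, however, be allowed for a rate shared by many solutions. Put $d_*=\max\{2,d\}$.

**Theorem 2.4.** *Suppose that (H) holds and $d\ne2$. If the set of points at which $(c_n)$ is attained is not null, then $\sum c_n^{d_*}<\infty$.*

*Proof.* The case $d=1$ follows from Theorem 2.3. Let $d\ge3$, and choose $V$ so that $(c_n)$ is attained on a non-null set $A\subseteq V$. The sequence $(c_n)$ is bounded by (2.3).

Along an orbit that attains it, the numbers $\gamma_n=-\log_2\|h_n\|$ tend to infinity and satisfy

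$$\gamma_{n+1}=2\gamma_n-\log_2c_n+o(1).$$

Thus $\liminf2^{-n}\gamma_n>0$. For two such orbits, possibly with different limits, the same recurrence gives $\gamma_n-\gamma_n'=O(2^n)$. Their indices $\lfloor\log_2\gamma_n\rfloor$ and $\lfloor\log_2\gamma_n'\rfloor$ therefore differ by a bounded amount.

Fix one such orbit, with indices $j_n$, and put $W_{n,K}=\sum_{|j-j_n|\le K}u_j^2$. By (2.7) and Lemma 2.2, for each $a\in A$ there is an integer $K$ such that

$$c_n^d\le K\big(\mathcal MW_{n,K}(a)+2^{-n}\big)\qquad\text{for all }n\ge K.$$

One value of $K$ works on a set of outer measure greater than some $\alpha>0$. For each $n$, the weak type inequality provides a point of this set where $\mathcal MW_{n,K}\le C\|W_{n,K}\|_1/\alpha$. Consequently

$$c_n^d\le K\big(C\|W_{n,K}\|_1/\alpha+2^{-n}\big)\qquad(n\ge K).$$

The right side is summable by (2.6), because eventually $j_n$ takes each value at most twice. $\square$

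The condition $p>d$ is needed only because the initial point may depend on the solution.

**Theorem 2.5.** *Suppose that (H) holds. Each point of $D$ is the center of a ball $V_0$ with the following property. For every $x_0\in V_0$, method (1.2) started at $x_0$ converges to $a$ for all $a\in V_0$, and $\sum q_n^2<\infty$ for almost all $a\in V_0$.*

*Proof.* Take $V_0\subseteq V$ of radius $r$ so small that (2.7) and (2.8) apply to errors of norm at most $2r$. This gives convergence.

Consider the three substeps in turn as functions of $(a,h)\in V_0\times U(0,2r)$. In (2.5), all three factors are Lipschitz with constants independent of $r$. The first is bounded and the other two are $O(r)$. Hence

$$(a,h)\mapsto T_a(a+h)-a\quad\text{is }Cr\text{-Lipschitz for the norm }\|a\|+\|h\|. \tag{2.9}$$

Let $Cr\le\frac14$. Since $h_0(a)=x_0-a$, induction shows that $h_n(a)$ is $\frac12$-Lipschitz in $a$ for $n\ge1$. For $\theta\in[0,1]$, the map $\Psi_{n,\theta}(a)=a+\theta h_n(a)$ thus has a $2$-Lipschitz inverse.

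Let $A_{n,j}$ be the set of $a\in V_0$ for which $h_n(a)$ has index $j$. On this set, (2.7) gives

$$q_n^2\le C\int_0^1u_j(\Psi_{n,\theta}(a))^2\,d\theta+C\tau_{j-1}^2. \tag{2.10}$$

For fixed $j$ and $\theta$, each point lies in at most two of the sets $\Psi_{n,\theta}(A_{n,j})$, $n\ge1$. Indeed, suppose that $\Psi_{n,\theta}(a)=\Psi_{n',\theta}(a')$ with $a\in A_{n,j}$ and $a'\in A_{n',j}$. Then $\|a-a'\|\le2\tau_j$, so $\|h_n(a')\|\le2\tau_j$. By (2.8), $\|h_{n+2}(a')\|\le\tau_{j+1}$, whence $n'\le n+1$. By symmetry, $|n-n'|\le1$.

Integrating (2.10) and changing variables, we conclude that

$$\int_{V_0}\sum_{n\ge1}q_n^2\,da\le C\sum_j\Big(\int u_j^2+\tau_{j-1}^2\Big)<\infty.\qquad\square$$

**Remark 2.6.**

(1) The upper bounds require no smoothness beyond the Lipschitz continuity of $F'$ used in [1].

(2) The other two methods of [1] are the map $x_n\mapsto z_n$ and its second iterate. By (2.3), they retain their orders three and nine at every solution. Among the three methods, only the one with the quadrature substep loses order.

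## 3. Lower bounds for method (1.2)

We again begin with functions and parameters. Choose $\chi\in C_c^\infty(0,\frac1{10})$ with $0\le\chi\le1$ and $\chi(\frac1{20})=1$. Define maps from $\mathbb R^d$ to itself by

$$g(v)=\chi(\|v\|)\frac v{\|v\|},\qquad\psi(v)=\int_0^{1/4}g(v-se_1)\,ds,$$

with $g(0)=0$. Then $\psi$ is smooth and supported in $U(0,\frac12)$. The two terms in $\partial_1\psi(v)=g(v)-g(v-e_1/4)$ have disjoint supports, so

$$\|\partial_1\psi\|\le1,\qquad\partial_1\psi(\nu/20)=\nu\quad\text{whenever }\|\nu\|=1. \tag{3.1}$$

Let $C_0\ge1$ bound $\psi$ and its first three derivatives, and put $\sigma=1/(120C_0)$.

We shall place bumps of width $w_n$ and second derivative of size $\varepsilon_n$ on lattices of spacing $\lambda_n$. These positive parameters are required to satisfy the following conditions for all large $n$; smaller $n$ are discarded. Each $\lambda_n$ is an integer power of $2$, and

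$$\begin{gathered}w_n\le\lambda_n\le w_n^{9/10},\qquad w_{n+1}\le w_n^{3/2},\qquad w_n^{1/10}\le\varepsilon_n\to0,\\ \sum\varepsilon_n^2(w_n/\lambda_n)^d<\infty.\end{gathered}\tag{3.2}$$

In particular, $\lambda_n$ decreases to zero, and

$$\sum_{k<n}w_k^{-1}=O(w_n^{-2/3}),\qquad\sum_{k>n}w_k=O(w_n^{3/2}),\qquad\sum\frac{\lambda_{n+1}}{w_n}<\infty. \tag{3.3}$$

Given $a$, call $\zeta\in\lambda_n\mathbb Z^d$ *admissible at level $n$* if $t=2\|\zeta-a\|$ satisfies

$$\|2(\zeta-a)-te_1\|\le\sigma t,\qquad w_n/\sigma\le t\le w_n^{9/10}.$$

Put $K_n(\zeta)=\overline U(2\zeta-a,w_n/10)$. We shall use two elementary facts.

**(A)** Suppose that $\rho_n/\lambda_n\to\infty$ and $\rho_n=o(w_n^{9/10})$. Then a lattice point $\zeta_n$ nearest to $a+\rho_ne_1/2$ is admissible for large $n$. All points of $K_n(\zeta_n)$ lie at distance $(1+o(1))\rho_n$ from $a$.

**(B)** Suppose that a map $T$ is continuous on nonempty compact sets $K_n$ and that $T(K_n)\supseteq K_{n+1}$ for $n\ge N$. Then some sequence with $x_{n+1}=T(x_n)$ has $x_n\in K_n$ for all $n\ge N$.

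For (A), note that $2(\zeta_n-a)=\rho_ne_1+O(\lambda_n)$. For (B), the initial points that work up to a given step form a decreasing family of nonempty compact sets.

**Lemma 3.1.** *Assume (3.2). Let $f_n$ be real $\lambda_n\mathbb Z^d$-periodic functions with Lipschitz constants $O(1/w_n)$, and let $[f_n]$ denote their means.*

*(i) If $[f_n]=0$ and $\sum[f_n^2]<\infty$, then $\sum f_n$ converges almost everywhere.*

*(ii) If $0\le f_n\le1$ and $\sum[f_n]=\infty$, then $\sum f_n=\infty$ almost everywhere.*

*Proof.* Replace $f_n$ by its averages on the dyadic cubes of side $\lambda_{n+1}$. By (3.3), the errors are uniformly summable. The means are unchanged and the mean squares do not increase. On $[0,1)^d$, the new $n$th function depends only on the binary digits with place values in $[\lambda_{n+1},\lambda_n)$. The new functions are therefore independent, and both assertions follow from Kolmogorov's theorems on series of independent random variables. $\square$

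The next result lets us steer the iterates. It uses the fact that the central Simpson weight exceeds the sum of the other two.

**Proposition 3.2.** *Assume (3.2) and let $0<\eta\le\frac12$. There exists $F\in C^2(\mathbb R^d,\mathbb R^d)$ such that*

$$\|F'(x)-I\|\le\eta,\qquad\|F''(x)\|\le\eta\qquad(x\in\mathbb R^d), \tag{3.4}$$

*and the following holds for almost every $a$. For all large $n$ and every $\zeta$ admissible at level $n$, the map $T_a$ is continuous on $K_n(\zeta)$ and*

$$T_a(K_n(\zeta))\supseteq\overline U(a,\varepsilon_nw_nt/10),\qquad t=2\|\zeta-a\|. \tag{3.5}$$

*Proof.* The bumps of level $n$ are the maps

$$x\mapsto\varepsilon_nw_n^2\,\psi\big((x-\zeta)/w_n\big),\qquad\zeta\in\lambda_n\mathbb Z^d.$$

Their supports are disjoint. Hence the sum $G_n$ of any subfamily satisfies

$$\|G_n^{(l)}\|\le C_0\varepsilon_nw_n^{2-l}\quad(0\le l\le3),\qquad\|\partial_1G_n\|\le\varepsilon_nw_n. \tag{3.6}$$

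Let $P_n$ be the sum of all bumps of level $n$. The entries of $P_n''$ have mean zero and mean square $O(\varepsilon_n^2(w_n/\lambda_n)^d)$. By Lemma 3.1, $\sum P_n''$ converges almost everywhere. Its sum need not be bounded, so we remove some bumps.

Put $\eta_i=2^{-i-1}\eta$ for $i\ge1$. By (3.2), (3.3) and the convergence just proved, we can choose $n_1<n_2<\cdots$ so that

$$C_0\varepsilon_n\le\eta_i,\qquad C_0w_n^{9/10}\sum_{k<n}\frac{\varepsilon_k}{w_k}\le\frac{\eta_i}2\qquad(n\ge n_i), \tag{3.7}$$

and so that

$$\sup_{n\ge n_i}\Big\|\sum_{k=n_i}^nP_k''(a)\Big\|\le\frac{\eta_i}2 \tag{3.8}$$

for all $a\in[0,1)^d$ outside a set of measure at most $2^{-i}$.

For $n_i\le n<n_{i+1}$, define $G_n$ recursively by keeping exactly those bumps of level $n$ on whose support

$$\Big\|\sum_{n_i\le k<n}G_k''\Big\|\le\eta_i.$$

By induction and (3.7), every partial sum of the $G_n''$ within this block has norm at most $2\eta_i$ everywhere. Set

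$$F(x)=x+\sum_{n\ge n_1}G_n(x).$$

The series and its first derivative converge uniformly. So does its second derivative when the terms are grouped in blocks. Thus $F\in C^2$, and (3.4) holds if $n_1$ is large enough.

By the Borel–Cantelli lemma and periodicity, almost every $a$ satisfies (3.8) for all large $i$. Fix such $a$ and $i$. We claim that, for $n_i\le n<n_{i+1}$, every bump of level $n$ supported in $\overline U(a,w_n^{9/10})$ is kept. Suppose that this is true at the earlier levels $k$ of the block. The supports at level $k$ have diameter at most $w_k$, so $G_k''(a)=P_k''(a)$. By (3.8), the sum of these second derivatives has norm at most $\eta_i/2$ at $a$. By (3.6) and (3.7), its norm is at most $\eta_i$ on the whole ball. This proves the claim. In particular, the bump at each admissible $\zeta$ is kept.

Now parametrize $K_n(\zeta)$ by

$$x=a+h,\qquad h=2(\zeta-a)+w_n\nu/10,\qquad\|\nu\|\le1.$$

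For large $n$, Lemma 2.1 applies with $L=1$, and $T_a$ is continuous on this ball. We have $\|h-te_1\|\le2\sigma t$ and $a+h/2=\zeta+w_n\nu/20$. If $\|\nu\|=1$, then (3.1) gives $\partial_1G_n(a+h/2)=\varepsilon_nw_n\nu$. Using (3.6) and $w_n\le\sigma t$, we obtain

$$\langle E_{G_n}(a,h),\nu\rangle\ge\big(\tfrac23-\tfrac13\big)\varepsilon_nw_nt-2C_0\sigma\varepsilon_nw_nt-2C_0\varepsilon_nw_n^2\ge\tfrac3{10}\varepsilon_nw_nt.$$

We estimate the earlier levels by (2.2) and the later levels by (2.1). Together with the remainder in (2.4), they contribute

$$O\big(t^3w_n^{-2/3}+tw_n^{3/2}\big)=O\big(tw_n^{17/15}\big)=o(\varepsilon_nw_nt).$$

Hence, for large $n$ and $\|\nu\|=1$,

$$\langle F'(a)(T_a(x)-a),\nu\rangle\ge\tfrac14\varepsilon_nw_nt.$$

Let $\|\xi\|\le\varepsilon_nw_nt/10$. Since $\|F'(a)\|\le\frac32$, the continuous field $\nu\mapsto F'(a)(T_a(x)-a-\xi)$ points strictly outward on the unit sphere. By Brouwer's theorem it has a zero in the unit ball, which proves (3.5). $\square$

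Every map satisfying (3.4) satisfies (H). It also satisfies the conditions of [1] at every solution, with $L_0=L=2\eta$ and $M=3$.

**Theorem 3.3.** *Let $d\ge1$ and $0<\eta\le\frac12$. Suppose that $c_n>0$ and $\sum c_n^{d_*}<\infty$. Then there is a $C^2$ map $F$ satisfying (3.4) for which $(c_n)$ is attained at almost every $a\in\mathbb R^d$.*

*Proof.* Changing finitely many terms, assume that $c_n\le1$. Put $t_0=\frac12$ and $t_{n+1}=c_nt_n^2$, so that $t_n\le2^{-2^n}$. Choose $\delta_n\in[\frac1{n+1},1]$ tending to zero so slowly that the numbers

$$s_n=\delta_n^{-3}\max\{c_n,2^{-n}\}$$

still satisfy $\sum s_n^{d_*}<\infty$. Let $\lambda_n$ be the power of $2$ in $(\delta_nt_n/2,\delta_nt_n]$, and set

$$(w_n,\varepsilon_n)=\begin{cases}(\lambda_n,\ \delta_ns_n),&d\le2,\\(s_n\lambda_n,\ \delta_n),&d\ge3.\end{cases}$$

Both $w_n$ and $\lambda_n$ are $t_n^{1+o(1)}$, while $\varepsilon_n=t_n^{o(1)}$ and $\varepsilon_n\to0$. Also $\varepsilon_n^2(w_n/\lambda_n)^d\le s_n^{d_*}$. Thus (3.2) holds.

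Take $F$ from Proposition 3.2, and let $a$ be a point at which its conclusion holds. Choose $\zeta_n$ by (A) with $\rho_n=t_n$. Since $\varepsilon_nw_n\ge c_nt_n/(2\delta_n)$, the ball in (3.5) has radius at least $(1-o(1))t_{n+1}/(20\delta_n)$. For large $n$ it contains $K_{n+1}(\zeta_{n+1})$. By (B), there is an orbit with $\|h_n\|/t_n\to1$. Consequently $q_n/c_n\to1$. $\square$

By Theorem 2.4, a rate common to all solutions cannot rule out $p=d$ when $d\ge3$. We therefore let the rate depend on the solution, and use the rare levels at which $a$ is unusually close to a bump.

**Theorem 3.4.** *Let $d\ge2$ and $0<\eta\le\frac12$. There is a $C^2$ map $F$ satisfying (3.4) such that almost every $a\in\mathbb R^d$ has an orbit with $\sum q_n^d=\infty$.*

*Proof.* The parameters

$$\lambda_n=2^{-\lfloor2.1^n\rfloor},\qquad w_n=(n\ln^2n)^{-1/d}\lambda_n,\qquad\varepsilon_n=(\ln\ln n)^{-1/d}$$

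satisfy (3.2). Take $F$ from Proposition 3.2.

Let $\omega$ be a nonzero Lipschitz function from the unit sphere to $[0,1]$, supported within distance $\sigma$ of $e_1$. Let $\chi_n$ equal $1$ on $[2w_n/\sigma,\lambda_n/8]$, vanish outside $(w_n/\sigma,\lambda_n/4)$, and be linear in between. For large even $n$, define

$$f_n(a)=\sum_{\zeta\in\lambda_n\mathbb Z^d}\varphi_n(\zeta-a),\qquad\varphi_n(v)=\Big(\frac{\varepsilon_nw_n}{\|v\|}\Big)^d\omega\Big(\frac v{\|v\|}\Big)\chi_n(\|v\|),$$

with $\varphi_n(0)=0$. For all other $n$ put $f_n=0$. At most one term of the sum is nonzero. We have $0\le f_n\le1$, and the Lipschitz constant of $f_n$ is $O(1/w_n)$. For large even $n$, polar coordinates give

$$[f_n]\ge c\,\varepsilon_n^d\Big(\frac{w_n}{\lambda_n}\Big)^d\ln\frac{\sigma\lambda_n}{16w_n}\ge\frac c{n\ln n\,\ln\ln n}.$$

By Lemma 3.1, $\sum f_n(a)=\infty$ almost everywhere. Fix such an $a$ at which the conclusion of Proposition 3.2 also holds.

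We choose admissible points $\zeta_n$ and write $t_n=2\|\zeta_n-a\|$ and $K_n=K_n(\zeta_n)$. Let $n$ be large and even. If $f_n(a)>0$, let $\zeta_n$ be the point giving the nonzero term; it is admissible. Otherwise apply (A) with $\rho_n=n\lambda_n$. In both cases $t_n=\lambda_n^{1+o(1)}$. At the next level apply (A) with

$$\rho_{n+1}=\varepsilon_nw_nt_n/20=\lambda_{n+1}^{20/21+o(1)}.$$

This is allowed because $\frac9{10}<\frac{20}{21}<1$.

By (3.5), $T_a(K_n)\supseteq K_{n+1}$. Moreover, $T_a(K_{n+1})$ contains a ball about $a$ of radius at least $\lambda_{n+1}^{2+o(1)}$, whereas $K_{n+2}$ lies within distance $\lambda_{n+1}^{2.1+o(1)}$ of $a$. Hence $T_a(K_{n+1})\supseteq K_{n+2}$. For large even $n$, the orbit provided by (B) satisfies

$$q_n^d\ge c\,(\varepsilon_nw_n/t_n)^d\ge c\,f_n(a).$$

The sum of these terms is infinite. $\square$

Combining the two sections, we reach the main result.

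**Theorem 3.5.** *Let $d\ge1$.*

*(a) For $p>0$, the conclusion of Theorem 2.3 holds for every $F$ satisfying (H) if and only if $p\ge2$ and $p>d$. For any other $p$, it fails at almost every solution of some $C^2$ map satisfying (3.4).*

*(b) Let $d\ne2$. A positive sequence is attained on a non-null set, for some $F$ satisfying (H), if and only if it belongs to $\ell^{d_*}$.*

*Proof.* Sufficiency in (a) is Theorem 2.3. If $d\ge2$ and $p\le d$, use Theorem 3.4. If $d=1$ and $p<2$, use Theorem 3.3 with $c_n=(n+1)^{-1/p}$. Part (b) follows from Theorems 2.4 and 3.3. $\square$

**Remark 3.6.**

(1) A tail of an orbit is again an orbit. The initial points in the lower bounds can therefore be taken arbitrarily close to $a$, and shrinking the convergence ball does not help.

(2) For $d=2$, part (a) is complete but we do not settle part (b). Membership in $\ell^2$ is sufficient, and membership in every $\ell^p$ with $p>2$ is necessary. We also do not claim that the exponent in Theorem 2.5 is optimal.

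## 4. Examples

Both examples use the functions $g_w(s)=w^2\sin(s/w)$. Direct computation gives

$$E_{g_w}(a,h)=wh\,\kappa\Big(\frac h{2w}\Big)\cos\frac{a+h/2}w,\qquad\kappa(v)=\frac{2+\cos v}3-\frac{\sin v}v. \tag{4.1}$$

Here $|\kappa|\le2$, and $\kappa(v)\ge\frac16$ for $|v|\ge6$.

**Example 4.1.** In infinite dimensions there may be no improvement at any solution. Let $w_0=\frac12$ and $w_{k+1}=2w_k^2/25$. Writing coordinates as superscripts, define $F$ on the real space $\ell^2$ by

$$F(x)^{(0)}=x^{(0)},\qquad F(x)^{(k+1)}=x^{(k+1)}+g_{w_k}(x^{(k)}).$$

Then $F'(x)-I$ is a weighted shift of norm at most $\frac12$, and $F'$ is $1$-Lipschitz. So the conditions of [1] hold at every solution with $L_0=L=2$ and $M=3$. We claim that *every $a\in\ell^2$ has an orbit with $q_n\ge1/800$ for all $n$.*

Let $J_n=[12w_n,25w_n]$. As $h$ runs over $J_n$, the cosine in (4.1) with $w=w_n$ takes both values $\pm1$. Hence

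$$E_{g_{w_n}}(a^{(n)},J_n)\supseteq[-2w_n^2,2w_n^2]\supseteq J_{n+1}.$$

The compactness argument of (B) gives $s_n\in J_n$, $n\ge2$, with $s_{n+1}=E_{g_{w_n}}(a^{(n)},s_n)$. Start from $x_2=a+s_2e_2$.

In (2.5), $B-I$ is a weighted shift with weights bounded by $w_k$. Thus $\|B^{-1}\|\le2$, and $B^{-1}$ preserves the position and value of the first nonzero coordinate. The bracket in (2.5) is a weighted shift with weights bounded by $2w_k$.

Suppose that the first nonzero coordinate of $h_n$ is $h_n^{(n)}=s_n$. Then $z_n^{(n)}=a^{(n)}$, so the first nonzero coordinate of $h_{n+1}$ is $h_{n+1}^{(n+1)}=s_{n+1}$. Also $\|h_{n+1}\|\le4w_n\|h_n\|$. By induction these statements hold for all $n\ge2$, and all errors have norm at most $\frac13$.

Multiplying (2.5) by $B$, we see that the part of $h_{n+1}$ beyond coordinate $n+1$ has norm at most

$$2w_{n+1}\|h_n\|+w_{n+1}\|h_{n+1}\|\le w_{n+1}.$$

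Therefore $12w_n\le\|h_n\|\le26w_n$, and $q_n\ge24/(25\cdot26^2)>1/800$.

**Example 4.2.** The loss of order does not require specially chosen initial points. Let $w_k=2^{-k^2}$ and $\varepsilon_k=2^{-k-2}$, and define the $C^2$ function

$$F(x)=x+\sum_{k\ge1}\varepsilon_kg_{w_k}(x)\qquad(x\in\mathbb R).$$

Fix a small $h_0\ne0$ and start from $a+h_0$. We claim that *the inequalities*

$$|h_n|^2\exp\big(-|\ln|h_n||^{2/3}\big)<|h_{n+1}|\le|h_n|^2\qquad(n\ge0) \tag{4.2}$$

*hold for all $a\in[0,1]$ outside a set whose measure tends to zero with $h_0$.* For these solutions, the computational order of convergence

$$\frac{\ln|h_{n+1}/h_n|}{\ln|h_n/h_{n-1}|},$$

recommended in [1, Remarks 2.2 and 3.2], tends to $2$ instead of $4$.

The upper bound is (2.3) with $L=\frac12$. The argument for (2.9) shows that the Lipschitz constants $\mu_n$ of $a\mapsto h_n(a)$ satisfy $\mu_0=0$ and $\mu_{n+1}\le C|h_0|^{2^n}(1+\mu_n)$. Hence $\sum\mu_n^{1/3}\to0$ as $h_0\to0$.

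Let $B_n$ be the set of $a\in[0,1]$ where $h_n\ne0$ and the lower bound fails at step $n$. For $a_0\in B_n$ put $h=h_n(a_0)$. Choose $k$ with $12w_k\le|h|<12w_{k-1}$, and let $J=[a_0-w_k,a_0+w_k]$. For $a\in J$ we have the following estimates.

- The oscillation of $F''$ within distance $2|h|$ of $a_0$ is $O(\varepsilon_k+|h|/w_{k-2})=O(\varepsilon_k)$. Subtracting a quadratic polynomial shows that replacing $h_n(a)$ by $h$ changes $E_F$ by $O(\varepsilon_k|h|\mu_nw_k)$.
- By (4.1), the terms with index below $k$ contribute to $E_F(a,h)$ an affine function of $a$, up to $O(|h|w_k^2/w_{k-1})$.
- The terms with index above $k$ contribute $O(|h|w_{k+1})$, and the remainder in (2.4) is $O(|h|^3)$.

Thus, for some affine function $A$,

$$\frac{F'(a)h_{n+1}(a)}{\varepsilon_kw_kh}=\kappa\Big(\frac h{2w_k}\Big)\cos\frac{a+h/2}{w_k}+A(a)+O(2^{-k}+\mu_n).$$

On $B_n\cap J$ the left side is $O(8^ke^{-ck^{4/3}})=O(2^{-k})$.

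Let $\Phi$ be the sum of the first two terms on the right, as a function of $a/w_k$. Its domain splits into boundedly many intervals, on each of which $|\Phi''|\ge c$ or $|\Phi'''|\ge c$. If $|\Phi^{(l)}|\ge c$ on an interval, then the set where $|\Phi|\le\delta$ has measure $O(\delta^{1/l})$ [3]. It follows that

$$|B_n\cap J|\le C(2^{-k}+\mu_n)^{1/3}|J|.$$

Here $k\ge k_n:=(2^n\log_2(1/|h_0|))^{1/2}$. By Vitali's covering lemma, $B_n$ is covered by such intervals $J$ of bounded total length. Hence

$$\sum_n|B_n|\le C\sum_n(2^{-k_n}+\mu_n)^{1/3}\to0\qquad(h_0\to0),$$

which proves the claim.

Table 1 compares the estimates that are guaranteed at almost every solution for all nearby initial points.

**Table 1. Comparison of error bounds**

| Space | Estimate from [1] | Present estimate | What can fail |
|---|---|---|---|
| $\mathbb R$ | $(q_n)\in\ell^\infty$ | $(q_n)\in\ell^2$ | $(q_n)\in\ell^p$, for each $p<2$ |
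| $\mathbb R^d$, $d\ge2$ | $(q_n)\in\ell^\infty$ | $(q_n)\in\ell^p$ for all $p>d$ | $(q_n)\in\ell^d$ |
| $\ell^2$ | $(q_n)\in\ell^\infty$ | no improvement | $q_n\to0$, at every solution |

## References

[1] I.K. Argyros and S. George, *Ball convergence for a ninth order Newton-type method from quadrature and Adomian formulae in a Banach space*, Nonlinear Funct. Anal. Appl., **20** (2015), 595–608.

[2] D.K.R. Babajee, M.Z. Dauhoo, M.T. Darvishi and A. Barati, *A note on the local convergence of iterative methods based on Adomian decomposition method and 3-node quadrature rule*, Appl. Math. Comput., **200** (2008), 452–458.

[3] A. Carbery, M. Christ and J. Wright, *Multidimensional van der Corput and sublevel set estimates*, J. Amer. Math. Soc., **12** (1999), 981–1015.

[4] M.T. Darvishi and A. Barati, *A fourth-order method from quadrature formulae to solve systems of nonlinear equations*, Appl. Math. Comput., **188** (2007), 257–261.

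[5] J.R. Dorronsoro, *A characterization of potential spaces*, Proc. Amer. Math. Soc., **95** (1985), 21–31.

[6] X. Fang, *The Cauchy integral of Calderón and analytic capacity*, Ph.D. thesis, Yale University, 1990.

[7] S. George, A. Kunnarath, R. Sadananda, J. Padikkal and I.K. Argyros, *Order of convergence, extensions of Newton–Simpson method for solving nonlinear equations and their dynamics*, Fractal Fract., **7** (2023), 163.

[8] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[9] P.W. Jones, *Square functions, Cauchy integrals, analytic capacity, and harmonic measure*, Lecture Notes in Math., **1384**, Springer, 1989, 24–68.

[10] T. Orponen, *An integralgeometric approach to Dorronsoro estimates*, arXiv:1811.01702.

[11] A. Rubbens, N. Bousselmi, J.M. Hendrickx and F. Glineur, *Performance estimation of second-order optimization methods on classes of univariate functions*, arXiv:2506.22764.

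[12] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.
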